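# VARIANCE AND BIAS REDUCTION BY SMOOTHING UNDER GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozek and Jersky found that kernel smoothing lowers the approximate mean square error of an empirical functional by a term of order $n^{-4/3}$ when its influence function jumps, and by a term of order $n^{-2}$ for certain continuous influence functions. We ask how much an arbitrary estimator can gain when a fraction $r/\sqrt n$ of the data are gross errors. The ideal distribution ranges over a shrinking Hölder neighbourhood of smoothness $\beta>1$. The influence function is piecewise $C^2$ and constant in both tails. The functional satisfies a remainder condition, which holds for linear functionals and, if $\beta\ge5/2$ and the central density is $C^1$, for standard M- and L-functionals. We show that the relative minimax gain has exact order $n^{-1/(2\beta+2)}$, $n^{-1/(2\beta)}$, $n^{-3/(4\beta+2)}$ or $n^{-1/(\beta+1)}$, or else is negligible compared with all four. The order is decided by the way the influence function meets its two extreme values, and the largest gain needs no jump. In each of the four cases the gain is asymptotically equal to the value of a convex problem.

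**2000 AMS Mathematics Subject Classification:** Primary: 62G35; Secondary: 62C20, 62G20.

**Key words and phrases:** Smoothing; influence curve; gross errors; second order minimax risk; statistical functionals.

## 1. INTRODUCTION

The plug-in estimator of a differentiable statistical functional $T(F)$ can often be improved when the cumulative distribution function (cdf) $F$ is smooth. This was observed for cdfs and quantiles in [1], [12] and [4], and for some von Mises functionals in [5]. Second order minimax bounds for cdfs were obtained in [7]. Kozek and Jersky [10] treated bounded, piecewise twice differentiable influence functions. In their analysis a jump gives a reduction of the approximate mean square error (MSE) of order $n^{-4/3}$, while the continuous cases they consider give order $n^{-2}$.

Bounded influence functions are used because the data may contain gross errors ([9], [8]). It is therefore natural to measure the gain by the maximal MSE when a fraction $\epsilon=r/\sqrt n$ of the sample is arbitrary. The first order theory of this risk is in [13]. Ruckdeschel [14], [15] expanded it in powers of $n^{-1/2}$ for the sample median and for monotone M-estimators in a given location model, and optimized the second term within a class of M-estimators. Liu and Gao [11] found the minimax rate for estimating a Hölder density at a point under contamination, and their bandwidth $\epsilon^{1/(\beta+1)}$ will appear below. These works do not bound the second order risk of an arbitrary estimator of a root-$n$ functional.

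In the present paper we give such a bound and show that it is attained. We consider the influence functions of [10] that are constant in both tails, and functionals satisfying the remainder condition (R) of Section 2. The presence of a jump is no longer the deciding feature.

- The largest gain occurs when an extreme value of the influence function is reached only at corners. It is a reduction of bias and is available for continuous influence functions.
- Jumps fall into three classes with three different rates. The jump of the median belongs to the least favourable one.
- A continuous influence function with a rounded peak, such as Tukey's biweight, allows the same order of gain as the median.

The risk is local: the estimator attaining the bound uses the centre of the neighbourhood, the smoothness constants and $r$. For linear functionals the same orders are attained on a fixed neighbourhood. Adaptation is not studied.

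Our convex problem combines Hampel's problem ([8], [13]) with the optimal recovery of linear functionals [2]. Removing bias with a second, wider bandwidth goes back to [16]. The lower bound uses the integration by parts behind the van Trees inequality [6], with a prior that couples the parameter to the direction of the contamination.

The paper is organized as follows. Section 2 describes the model and the convex problem. In Section 3 we find the order of its value. In Section 4 we show that no estimator does better, and we give examples. The Appendix contains the underlying risk inequality and the verification of (R).

## 2. PRELIMINARIES

Throughout, $F_0$ is a cdf on $\mathbb R$ with a positive continuous density $f_0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(F_0)$, and $\|\cdot\|_1$ for the norm of $L^1(F_0)$. A function is *centred* if its $F_0$-mean is zero. Limits are taken as $n\to\infty$, and constants do not depend on $n$.

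**2.1. Influence functions.** Let $\mathcal K_0$ be the class of non-constant right-continuous functions with two properties. They are constant on each of the two half-lines outside some compact interval. They are twice continuously differentiable outside a finite set, at whose points the function and its first two derivatives have finite one-sided limits. Apart from the condition on the tails, this is the class $\mathcal K$ of [10].

Fix a centred $\psi\in\mathcal K_0$ and put $\overline\psi=\sup\psi$, $\underline\psi=\inf\psi$. For any function $\phi$ let
$$\gamma(\phi)=\tfrac12(\operatorname{ess\,sup}\phi-\operatorname{ess\,inf}\phi).$$
We write $\gamma=\gamma(\psi)$ and $\sigma^2=\|\psi\|^2$.

DEFINITION 2.1. A *side* is a symbol $x+$ or $x-$ with $x\in\mathbb R$. Its *order of contact* with a level $c$ is the least $i\in\{0,1,2\}$ for which $(\psi-c)^{(i)}$ has a non-zero limit at that side, and is $3$ if there is no such $i$.

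Let $k_+$ and $k_-$ be the greatest orders of contact of any side with $\overline\psi$ and with $\underline\psi$, respectively. The *peak index* of $\psi$ is $k=\min(k_+,k_-)$.

The *order of a jump* is the smaller of two numbers: the order of contact of its higher side with $\overline\psi$, and that of its lower side with $\underline\psi$.

Thus $k\in\{1,2,3\}$, and a jump has order $0$ unless it leads from one extreme value to the other.

Let $\psi_w$ denote the convolution of $\psi$ with a fixed symmetric $C^\infty$ probability density on $[-1,1]$, rescaled to $[-w,w]$. Then $\|\psi-\psi_w\|^2=O(w)$ as $w\to0$, and this improves to $O(w^2)$ if $\psi$ is continuous.

**2.2. Gross error neighbourhoods.** Fix $\beta>1$, $L>0$ and $r>0$. Put $m=\lceil\beta\rceil-1$ and
$$[v]_\beta=\sup_{x\ne y}\frac{|v^{(m)}(x)-v^{(m)}(y)|}{|x-y|^{\beta-m}},\qquad 
\mathcal V=\{v\ \text{centred}:\ \|v\|_\infty\le\tfrac12,\ [v]_\beta\le L\}.$$
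The set $\mathcal V$ is convex and symmetric. By the Arzelà–Ascoli theorem it is closed in $L^2(F_0)$. Note that $[\psi_w]_\beta=O(w^{-\beta})$. Let
$$\epsilon=\frac r{\sqrt n},\qquad g=n^{-1/(2\beta+2)},\qquad \delta_n=n^{-1/2}g^{-\eta},$$
where $\eta$ is any fixed number with
$$\frac{\beta-1}{4\beta-1}<\eta<\beta-1. \tag{2.1}$$
Then $\epsilon=rg^{\beta+1}=o(\delta_n)$ and $\delta_n=o(g^2)$. The ideal distributions form the class
$$\mathcal F_n=\{F:\ dF=(1+v)\,dF_0,\ v\in\mathcal V,\ \|v\|_1\le\delta_n\}.$$

We observe independent $X_1,\dots,X_n$ with cdf $(1-\epsilon)F+\epsilon H$, where $F\in\mathcal F_n$ and $H$ is arbitrary. The maximal and minimax risks are
$$R_n(\hat T)=\sup_{F\in\mathcal F_n}\sup_H E\big(\hat T-T(F)\big)^2,\qquad R_n=\inf_{\hat T}R_n(\hat T),$$
the infimum being over all estimators.

Hadamard differentiability puts no rate on the remainder of $T$, and a second order statement needs one. We assume that $\psi$ is the influence function of $T$ at $F_0$ in the following sense:
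$$\sup_{F\in\mathcal F_n}\Big|T(F)-T(F_0)-\int\psi\,dF\Big|=o(n^{-1/2}g^2). \tag{R}$$
This is trivial for linear functionals. Nonlinear examples are given in Lemma 5.1.

**2.3. Modified influence functions.** Let $\phi$ be bounded and centred. We take a Borel version whose values all lie between its essential bounds, and denote the midpoint of these bounds by $c_\phi$. Writing $\bar\phi=n^{-1}\sum\phi(X_i)$, put
$$\hat T_\phi=T(F_0)+\frac{\bar\phi-\epsilon c_\phi}{1-\epsilon}.$$
Let $\|\rho\|_*=\sup_{v\in\mathcal V}\langle\rho,v\rangle$. For $\frac12\le\lambda\le1$ define
$$J_\lambda(\phi)=\|\phi\|^2+\big(r\gamma(\phi)+\lambda\sqrt n\,\|\phi-\psi\|_*\big)^2,\qquad 
\Gamma_n(\lambda)=\sigma^2+r^2\gamma^2-\min_{\phi}J_\lambda(\phi). \tag{2.2}$$
We omit $\lambda$ when it equals $1$. Since $J_\lambda(\psi)=\sigma^2+r^2\gamma^2$, we have $0\le\Gamma_n\le\Gamma_n(\lambda)\le\Gamma_n(\frac12)$.

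The function $J_\lambda$ is strictly convex, coercive and lower semicontinuous on $L^2(F_0)$, so it has a unique minimizer. Adding a constant to $\phi$ affects only $\|\phi\|^2$, so the minimizer is centred. It is bounded uniformly in $n$, because $r^2\gamma(\phi)^2\le J_\lambda(\psi)$.

LEMMA 2.1. *Assume* (R). *If $\phi=\phi_n$ is centred and $J(\phi)=O(1)$, then*
$$nR_n(\hat T_\phi)\le J(\phi)+o(g^2).$$
*For $\phi=\psi$ equality holds.*

Proof. The functions $\phi$ are uniformly bounded, so $n\operatorname{Var}\hat T_\phi=\|\phi\|^2+O(\delta_n)$. The bias equals
$$\langle\phi-\psi,v\rangle+\frac{\epsilon}{1-\epsilon}\int(\phi-c_\phi)\,dH+o(n^{-1/2}g^2).$$
This gives the inequality. For $\phi=\psi$, take $F=F_0$ and let $H$ concentrate where $\psi$ approaches $\overline\psi$. ∎

Thus $\Gamma_n/n$ is the gain over the unmodified influence function that is guaranteed by the convex problem (2.2).

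## 3. SENSITIVITY OF THE GAIN TO THE SHAPE OF THE INFLUENCE FUNCTION

Every $\psi\in\mathcal K_0$ falls into exactly one of the following cases, and we define $\tau_n$ accordingly.

| Case | Shape of $\psi$ | $\tau_n$ |
|---|---|---|
| (a) | $k=1$ | $n^{-1/(2\beta+2)}$ |
| (b) | $k\ge2$, and some jump has order $0$ | $n^{-1/(2\beta)}$ |
| (c) | $k\ge2$, and the least order of a jump is $1$ | $n^{-3/(4\beta+2)}$ |
| (d) | $k\ge2$, no jump has order $0$ or $1$, and either there is a jump or $k=2$ | $n^{-1/(\beta+1)}$ |
| (e) | $k=3$, and $\psi$ is continuous | $n^{-1/(\beta+1)}$ |

Since $\beta>1$, the rates strictly decrease from (a) to (d). In all cases $\tau_n\ge g^2$.

THEOREM 3.1. *Let $\psi\in\mathcal K_0$ be centred and let $\beta>1$. In cases* (a)–(d) *both $\Gamma_n$ and $\Gamma_n(\frac12)$ have exact order $\tau_n$. In case* (e) *both are $o(\tau_n)$.*

The proof rests on two constructions and one duality bound. The constructions use the following consequence of Taylor's formula. If $\rho f_0$ has compact support and is orthogonal, with respect to Lebesgue measure, to the polynomials of degree at most $m$, then $\rho$ is centred and
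$$\|\rho\|_*\le L\int|x-x_0|^\beta|\rho(x)|f_0(x)\,dx\quad\text{for every }x_0. \tag{3.1}$$

LEMMA 3.1. *If $k\le2$, then $\liminf\Gamma_n/g^k>0$.*

Proof. Changing the sign of $\psi$ if necessary, assume $k_+=k$. Then $\psi<\overline\psi$ on both constant tails. The sides at which $\psi$ has limit $\overline\psi$ are isolated, and so there are finitely many of them, located at points $x_i$.

Let $I_i(h)$ be the interval of length $h$ adjoining the $i$th of these sides. By Taylor's formula and compactness there is $c_1>0$ such that, for small $h$,
$$\psi\le\overline\psi-c_1h^k\quad\text{outside }\bigcup_iI_i(h). \tag{3.2}$$

Choose $Q$ equal to $1$ on $[0,1]$ and to a polynomial on $(1,2]$, so that $\int_0^2x^lQ(x)\,dx=0$ for $l=0,\dots,m$. Put
$$\rho(x)=-\frac{c_0h^k}{f_0(x)}\sum_iQ\Big(\frac{|x-x_i|}{h}\Big)\mathbf 1_{I_i(2h)}(x).$$
For a small fixed $c_0>0$, inequality (3.2) gives $\sup(\psi+\rho)\le\overline\psi-2c_2h^k$ with some $c_2>0$. On the support of $\rho$ the function $\psi$ is close to $\overline\psi$, so $\inf(\psi+\rho)\ge\underline\psi$. Hence $\gamma(\psi+\rho)\le\gamma-c_2h^k$.

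Moreover $\|\psi+\rho\|^2=\sigma^2+O(h^{k+1})$. Applying (3.1) to each summand gives $\|\rho\|_*\le Ch^{k+\beta+1}$. Take $h=cg$. Then $\sqrt n\|\rho\|_*\le Cc^{\beta+1}h^k$, which is at most $rc_2h^k/2$ for small $c$. Therefore $J(\psi)-J(\psi+\rho)$ is at least a positive multiple of $h^k$. ∎

LEMMA 3.2. *Suppose that $\psi$ has a jump, and let $j$ be the smaller of $2$ and the order of this jump. Then*
$$\liminf\ n^{(j+2)/(4\beta+2j)}\,\Gamma_n>0.$$

Proof. By translation and by the reflections $x\mapsto-x$ and $\psi\mapsto-\psi$, we may assume that the jump is at $0$, that it has size $\Delta>0$, and that its order is determined by its left side. If $j\le1$, then
$$\psi(x)\ge\underline\psi+c_1|x|^j\quad\text{for small }x<0. \tag{3.3}$$

Put $l=n^{-1/(2\beta+j)}$ and $h=c\,l^{1+j/2}$, with $0<c<1$ to be chosen last. Let $\rho_0(x)=-\operatorname{sgn}(x)\mathbf 1_{\{|x|<h\}}$. Let $\rho_1$ vanish outside $[-2l,-l]$ and be the polynomial of degree at most $m$ on this interval for which $\rho_0+\rho_1$ has vanishing moments of orders $0,\dots,m$. The moment of $\rho_0$ of order $0$ vanishes, and that of order $i$ is $O(h^{i+1})$. Rescaling to $[-2,-1]$ therefore gives
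$$\|\rho_1\|_\infty\le Ch^2/l^2=Cc^2l^j.$$
Here and below $C$ does not depend on $c$. Put $\rho=c_0(\rho_0+\rho_1)/f_0$.

Since $\int\rho_1\,dx=0$ and $\psi$ is Lipschitz on each side of $0$, we have $\langle\psi,\rho\rangle=-c_0\Delta h+O(h^2)$. Also $\|\rho\|^2\le Cc_0^2h$. Fix $c_0$ so small that, for large $n$,
$$\|\psi+\rho\|^2\le\sigma^2-c_0\Delta h$$
and $\psi+\rho$ stays within $[\underline\psi,\overline\psi]$ on $(-h,h)$.

On $[-2l,-l]$ the function $\psi+\rho$ stays below $\overline\psi$ when $c$ is small. If $j\le1$, then by (3.3) it also stays above $\underline\psi$. If $j=2$, it falls below $\underline\psi$ by at most $Cc^2l^2=Cch$. In every case $\gamma(\psi+\rho)\le\gamma+Cch$.

Finally, (3.1) gives
$$\sqrt n\|\rho\|_*\le C\sqrt n\,\big(h^{\beta+1}+h^2l^{\beta-1}\big)\le Cch.$$
Hence $J(\psi)-J(\psi+\rho)\ge(c_0\Delta-Cc)h$, and it remains to take $c$ small. ∎

LEMMA 3.3. *Put $t=1/(n\epsilon\gamma)$. Let $y,Z_+,Z_-$ be bounded functions with $Z_\pm\ge0$ and $\|Z_\pm\|_1=\epsilon/2$. Suppose that $v=Z_+-Z_-+ty$ satisfies $\|v\|_\infty\le1/8$ and $[v]_\beta\le L/2$. Then*
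$$\Gamma_n(\tfrac12)\le\|\psi-y\|^2+\frac{2D}{t},\qquad D=\langle\overline\psi-\psi,Z_+\rangle+\langle\psi-\underline\psi,Z_-\rangle .$$

Proof. Centring $y$ does not increase $\|\psi-y\|$, and it places $v$ in $\frac12\mathcal V$. Put $z=Z_+-Z_-$. For every $\phi$ we have
$$\epsilon\gamma(\phi)\ge\langle\phi,z\rangle,\qquad \tfrac12\|\phi-\psi\|_*\ge\langle\psi-\phi,v\rangle,\qquad \langle\psi,z\rangle=\epsilon\gamma-D.$$
Using $x^2\ge2r\gamma x-r^2\gamma^2$, we get
$$\begin{aligned}
J_{1/2}(\phi)&\ge\|\phi\|^2-r^2\gamma^2+\frac2t\big(\langle\phi,z\rangle+\langle\psi-\phi,v\rangle\big)\\
&=\|\phi-y\|^2+\sigma^2-\|\psi-y\|^2+r^2\gamma^2-\frac{2D}t .
\end{aligned}$$
Dropping the first term proves the lemma. ∎

Proof of Theorem 3.1. The lower bounds follow from Lemmas 3.1 and 3.2. For the upper bounds we apply Lemma 3.3, noting that $t\asymp\epsilon\asymp n^{-1/2}$.

Choose two sides at which $k_+$ and $k_-$ are attained. By rescaling a fixed smooth bump we obtain functions $b_\pm\ge0$ of any prescribed masses $\|b_\pm\|_1\le\epsilon/2$, supported on the intervals of length $Ag$ adjoining these sides. They tend to zero uniformly. For a large constant $A$,
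$$[b_\pm]_\beta\le C\epsilon(Ag)^{-\beta-1}\le L/8.$$
By Taylor's formula their contribution to $D/t$ is $O(g^k)$ if $k\le2$, and $o(g^2)$ if $k=3$. Put $w=An^{-1/(2\beta)}$, increasing $A$ so that $t[\psi_w]_\beta\le L/8$. Note that $w^2=o(g^2)$.

First take $Z_\pm=b_\pm$ with masses $\epsilon/2$, and $y=\psi_w$. Then $\|\psi-y\|^2$ is $O(w)$ in general and $O(w^2)$ for continuous $\psi$. This settles (a), (b), (e), and (d) when there is no jump.

In the remaining cases $\psi$ has jumps $\Delta_i$ at points $x_i$, all of order at least $j$, where $j=1$ in (c) and $j=2$ in (d). Write
$$\psi=\psi^0+\sum_i\Delta_iS(\cdot-x_i)\quad\text{a.e.},\qquad S=\tfrac12\operatorname{sgn},$$
with $\psi^0$ Lipschitz. Let $U$ be a smooth odd function supported on $[-2,2]$, non-negative on $[0,2]$, with $U(x)=x$ on $[-1,1]$. Put $l=n^{-1/(2\beta+j)}$ and, for a small constant $c>0$,
$$u_i(x)=c\operatorname{sgn}(\Delta_i)\,l^\beta\,U\Big(\frac{x-x_i}l\Big),\qquad h_i=\frac{t|\Delta_i|}{2cl^{\beta-1}}.$$
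Then $h_i\asymp l^{1+j/2}=\tau_n$ and $w\asymp l^{1+j/(2\beta)}$, so $h_i\ll w\ll l$. Let $S^h(x)=\frac12\max\{-1,\min\{x/h,1\}\}$, and define
$$y=\psi^0_w+\sum_i\Delta_iS^{h_i}(\cdot-x_i),\qquad z_i=u_i+t\Delta_i\,(S_w-S^{h_i})(\cdot-x_i),$$
where the subscript $w$ denotes the same convolution as before. We have $\|\psi-y\|^2=O(w^2+\tau_n)=O(\tau_n)$.

Each $z_i$ is non-negative on the higher side of the jump and non-positive on the lower side. To see this, let $\Delta_i>0$ and $x_i=0$, so that $z_i$ is odd. For $0\le x\le w$ we have $S_w(x)\ge0$ and
$$u_i(x)=cl^{\beta-1}x\ge t\Delta_iS^{h_i}(x).$$
For $x\ge w$ we have $z_i=u_i\ge0$.

Also $z_i$ is supported within $2l$ of $x_i$, and $\|z_i\|_1\le(Cc+o(1))\,l^{\beta+1}$. Since $l\le g$, we can fix $c$ so small that $\sum\|z_i\|_1\le\epsilon/2$ and $[\sum u_i]_\beta\le L/8$ for large $n$. Put
$$Z_\pm=\sum_iz_i^\pm+b_\pm,$$
where $z_i^\pm$ are the positive and negative parts of $z_i$, and the masses of $b_\pm$ are chosen to make $\|Z_\pm\|_1=\epsilon/2$. Then
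$$v=Z_+-Z_-+ty=\sum_iu_i+b_+-b_-+t\psi_w$$
satisfies the assumptions of Lemma 3.3.

Every jump has order at least $j$, so the $z_i$ contribute $O(l^{\beta+1+j}/t)=O(\tau_n)$ to $D/t$. The $b_\pm$ contribute $O(g^2)$. Hence $\Gamma_n(\frac12)=O(\tau_n)$. ∎

## 4. MINIMAX MEAN SQUARE ERROR

We now show that the gain found in Section 3 cannot be improved by any estimator, even by a constant factor.

THEOREM 4.1. *Let $\psi\in\mathcal K_0$ be centred, let $\beta>1$, and assume* (2.1) *and* (R). *Then*
$$R_n=\frac{\sigma^2+r^2\gamma^2}{n}-\frac{\Gamma_n+o(\tau_n)}{n}. \tag{4.1}$$
*The right-hand side is attained by $\hat T_\phi$, where $\phi$ minimizes $J$. In particular, the best possible gain $R_n(\hat T_\psi)-R_n$ is asymptotically equal to $\Gamma_n/n\asymp\tau_n/n$ in cases* (a)–(d), *and is $o(n^{-1-1/(\beta+1)})$ in case* (e).

Proof. The upper bound is Lemma 2.1. For the lower bound we build a family of contaminated distributions from the solution of (2.2) and apply Theorem 5.1 of the Appendix.

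*Step 1: the minimizer.* Put $\lambda=1-1/\log n$ and let $\phi$ minimize $J_\lambda$. Since $J_\lambda-\|\cdot\|^2$ is convex,
$$\|\phi-\psi\|^2\le J_\lambda(\psi)-J_\lambda(\phi)\le\Gamma_n(\tfrac12)=O(\tau_n). \tag{4.2}$$
Hence $\gamma(\phi)\ge\|\phi\|\ge\sigma/2$ for large $n$. Next,
$$(2\lambda-1)\,r\gamma(\phi)\sqrt n\,\|\phi-\psi\|_*\le J_\lambda(\phi)-J_{1/2}(\phi)\le\Gamma_n(\tfrac12).$$
It follows that
$$\sqrt n\,\|\phi-\psi\|_*=O(\tau_n),\qquad J_\lambda(\phi)=J(\phi)-o(\tau_n)\ge\min J-o(\tau_n). \tag{4.3}$$

Put
$$B=\epsilon\gamma(\phi)+\lambda\|\phi-\psi\|_*,\qquad t=\frac1{nB}.$$
Then $B\asymp t\asymp n^{-1/2}$ and $J_\lambda(\phi)=\|\phi\|^2+nB^2$.

The first order condition at $\phi$ says that $-t\phi$ is a subgradient of $\epsilon\gamma(\cdot)+\lambda\|\cdot-\psi\|_*$. The subdifferential of a sum of two proper lower semicontinuous convex functions, one of which is finite and continuous, is the sum of their subdifferentials ([3], Chapter I). Therefore
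$$t\phi=v-z,\qquad v\in\lambda\mathcal V,\qquad \langle\psi-\phi,v\rangle=\lambda\|\phi-\psi\|_*, \tag{4.4}$$
where $\langle\phi',z\rangle\le\epsilon\gamma(\phi')$ for all $\phi'$, with equality for $\phi'=\phi$.

Taking $\phi'$ constant shows that $z$ is centred. Taking $\phi'=\operatorname{sgn}z$ shows that $\|z\|_1\le\epsilon$. Since
$$\epsilon\gamma(\phi)=\langle\phi-c_\phi,z\rangle\le\gamma(\phi)\|z\|_1,$$
we have in fact $\|z\|_1=\epsilon$. Moreover,
$$\langle\psi,v\rangle-t\|\phi\|^2=\langle\psi-\phi,v\rangle+\langle\phi,z\rangle=B. \tag{4.5}$$

*Step 2: a family in the model.* Choose $\eta'$ with $(\beta-1)/(4\beta-1)<\eta'<\min(\eta,1)$, and put
$$\mu=g^{\eta'},\qquad a_n=\frac t\mu\log^2n,\qquad w=(a_n\log^2n)^{1/\beta}.$$
Up to logarithmic factors $w$ has order $g^{1+(1-\eta')/\beta}$. The choice of $\eta'$ therefore gives
$$a_n=o(\delta_n),\qquad w=o(g),\qquad \mu^4w=o(g^2). \tag{4.6}$$
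Let $\chi$ be $\psi_w$ minus its $F_0$-mean. Then
$$a_n\chi\in(C\log^{-2}n)\,\mathcal V. \tag{4.7}$$

For $|a|\le a_n$ and $s=\pm1$ define
$$q_{a,s}=1-\epsilon+|z|+a\chi+st(\phi-\chi),\qquad v_{a,s}=\frac{sv+(a-st)\chi}{1-\epsilon}.$$
By (4.4), (4.7) and the choice of $\lambda$, we have $v_{a,s}\in\mathcal V$ for large $n$. Since $\|v\|_1\le\epsilon+t\|\phi\|_1$, we also have $\|v_{a,s}\|_1=O(a_n)=o(\delta_n)$. Thus $dF_{a,s}=(1+v_{a,s})\,dF_0$ defines a member of $\mathcal F_n$. By (4.4),
$$q_{a,s}=(1-\epsilon)(1+v_{a,s})+(|z|-sz).$$
The last term is non-negative and has $F_0$-integral $\epsilon$. Hence $q_{a,s}\,dF_0$ is an $\epsilon$-contamination of $F_{a,s}$.

*Step 3: the value of the functional.* Put $\theta_{a,s}=\langle\phi,q_{a,s}\rangle+sB$. By (4.5),
$$(1-\epsilon)\langle\psi,v_{a,s}\rangle=\theta_{a,s}-\langle\phi,|z|\rangle+(a-st)\langle\psi-\phi,\chi\rangle .$$
By (4.7) and (4.3), the last term is $o(\|\phi-\psi\|_*)=o(n^{-1/2}\tau_n)$. Together with (R) this gives, uniformly in $a$ and $s$,
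$$\theta_{a,s}=(1-\epsilon)\big(T(F_{a,s})-T(F_0)\big)+\langle\phi,|z|\rangle+o(n^{-1/2}\tau_n). \tag{4.8}$$

*Step 4: the bound.* Apply Theorem 5.1 with $q_0=1-\epsilon+|z|$. This is allowed because $|z|\le\frac12+O(t)$. We have $\|q_0-1\|_1\le2\epsilon$, and by (4.2),
$$\omega=\|\phi-\chi\|^2=O(\tau_n+w).$$
By (4.6), the remainder in (5.1) is $o(\tau_n)$. By (4.3), every estimator of $\theta_{a,s}$ therefore has maximal risk at least $(\min J-o(\tau_n))/n$.

Any estimator of $T$ yields an estimator of $\theta_{a,s}$ through (4.8). Minkowski's inequality gives
$$\sqrt{nR_n}\ge\sqrt{\min J-o(\tau_n)}-o(\tau_n).$$
Squaring proves (4.1). ∎

The following examples show that all five cases occur. For the nonlinear functionals we assume the conditions of Lemma 5.1.

- Case (a) contains the skipped mean, with score $x\mathbf 1_{[-c,c)}(x)$. It also contains the M-functional with the continuous triangular score $\operatorname{sgn}(x)(1-||x|-1|)_+$.
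- Case (b) contains the Winsorized means and the trimean.
- Case (c) contains the linear functional with integrand $\operatorname{sgn}(x)\min\{1,\frac12+||x|-\frac12|\}$.
- Case (d) contains single quantiles and Tukey's biweight.
- Case (e) contains Huber's M-functional, the trimmed means and Hampel's three-part M-functional.

The interquartile range is in case (d) if $f_0$ takes equal values at the two quartiles, and in case (b) otherwise.

REMARK 4.1. Under the assumptions of Theorem 4.1, a gain of at least the order $n^{-4/3}$ found in [10] is always possible in case (a). It is possible in cases (b), (c) and (d) if and only if $\beta\ge3/2$, $\beta\ge7/4$ and $\beta\ge2$, respectively.

REMARK 4.2. For linear $T$ the gain is not caused by the restriction $\|v\|_1\le\delta_n$. The bias bounds in Lemmas 3.1 and 3.2 hold on all of $\mathcal V$. The variance calculations hold uniformly under $dF=(1+v)\,dF_0$, because the factor $1+v$ is uniformly Lipschitz and lies in $[\frac12,\frac32]$. Hence, in cases (a)–(d), the estimators built from those lemmas satisfy
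$$n\sup_HE\big(\hat T-T(F)\big)^2\le\operatorname{Var}_F\psi+r^2\gamma^2-c\tau_n$$
for some $c>0$, all large $n$ and all $v\in\mathcal V$.

Ordinary kernel smoothing falls short of all four rates when its leading bias term is non-zero.

PROPOSITION 4.1. *Let $T(F)=\int\psi\,dF$, let $f_0$ be $C^1$, and assume $\int f_0'\,d\psi\ne0$. Let $K$ be the cdf of a symmetric probability density on $[-1,1]$, and let $K_h=K(\cdot/h)$ with $h\to0$. With $\hat F_n$ the empirical cdf, put*
$$\tilde T_h=\frac{T(K_h*\hat F_n)-\epsilon c_\psi}{1-\epsilon}.$$
*Then there are $c,C>0$ such that, for large $n$,*
$$nR_n(\tilde T_h)\ge\sigma^2+r^2\gamma^2-C(h+n^{-1/2})+c\sqrt n\,h^2 .$$
*Thus the gain in MSE is at most $O(n^{-3/2})$, and the choice $h\asymp n^{-1/3}$ causes a loss of order at least $n^{-7/6}$.*

Proof. We have $T(K_h*\hat F_n)=\bar\phi$ with $\phi(x)=\int\psi(x+hu)\,dK(u)$. This function satisfies $\|\phi-\psi\|_1=O(h)$, $\sup\phi\ge\overline\psi-Ch$ and $\inf\phi\le\underline\psi+Ch$. With $\kappa_2=\int u^2dK(u)$, integration by parts gives
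$$\int\phi\,dF_0=-\int(K_h*F_0-F_0)\,d\psi=-\frac{\kappa_2h^2}{2}\int f_0'\,d\psi+o(h^2).$$
Take $F=F_0$, and let $H$ be a point mass at the maximum or the minimum of $\phi$, according to the sign of this integral. The bias is then at least $\epsilon(\gamma-Ch)+c'h^2$ in absolute value, and the variance is at least $(\sigma^2-Ch-C\epsilon)/n$. ∎

## 5. APPENDIX

The next inequality concerns a parameter that differs from the mean of $\phi$ by $\pm B$, with a sign that is hard to detect. It does not involve smoothness or contamination.

THEOREM 5.1. *Let $\phi$ and $\chi$ be centred functions, bounded uniformly in $n$. Let $q_0$ be a probability density with respect to $F_0$ such that $\frac34\le q_0\le\frac74$. Let $B\asymp n^{-1/2}$, $t=1/(nB)$ and $0<\mu\le\frac12$, and suppose that $a_n=t\mu^{-1}\log^2n\to0$. For $|a|\le a_n$ and $s=\pm1$ put*
$$q_{a,s}=q_0+a\chi+st(\phi-\chi),\qquad\theta_{a,s}=\langle\phi,q_{a,s}\rangle+sB.$$
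*Let $X=(X_1,\dots,X_n)$ be a sample from $q_{a,s}\,dF_0$, and put $\omega=\|\phi-\chi\|^2$. Then, for large $n$, every estimator $\hat\theta$ satisfies*
$$n\sup_{a,s}E(\hat\theta-\theta_{a,s})^2\ge\|\phi\|^2+nB^2-C\big(\|q_0-1\|_1+a_n+\mu^4\omega+\omega^2\big). \tag{5.1}$$

Proof. For large $n$ we have $\frac12\le q_{a,s}\le2$. Put
$$\delta=\|q_0-1\|_1+a_n,\qquad e=\delta+\mu^4\omega+\omega^2.$$
Extend $q_{a,s}$ and $\theta_{a,s}$ to all real $a$ by replacing $a$ with the nearest point of $[-a_n,a_n]$.

Let $\alpha=t/\mu$. Give $a$ the prior density $\pi(a)\propto1/\cosh(a/\alpha)$, and let
$$P(s=\pm1\mid a)=\frac{1\pm\nu(a)}2,\qquad\nu(a)=\mu\tanh(a/\alpha).$$
Then
$$\frac{\pi'}{n\pi}=-B\nu,\qquad \frac{|\nu'|}n\le\mu^2B,\qquad P(|a|\ge a_n)=O(e^{-\log^2n}). \tag{5.2}$$

Write $\theta=\theta_{a,s}$. Unless conditioning is indicated, expectations now refer to the joint law of $(a,s,X)$. We write $Y\approx Y'$ if $E(Y-Y')^2=O(e/n)$.

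The Bayes risk equals
$$E(\theta-\bar\phi)^2-E\big(E[\theta-\bar\phi\mid X]\big)^2 .$$
Since $\|q_{a,s}-1\|_1=O(\delta)$, we have $nE(\theta-\bar\phi)^2=\|\phi\|^2+nB^2+O(\delta)$. It therefore suffices to prove
$$E[\theta-\bar\phi\mid X]\approx0. \tag{5.3}$$

*The likelihood ratio of the two signs.* Let $q_a=(q_{a,1}+q_{a,-1})/2$ and $d=\phi-\chi$. Put
$$\zeta=\frac1t\operatorname{artanh}\frac{td}{q_a}=\frac d{q_a}+O(t^2|d|^3),\qquad 
\ell=\frac12\sum_{i}\log\frac{q_{a,1}(X_i)}{q_{a,-1}(X_i)}=\frac{\bar\zeta}B .$$
The function $\zeta$ is uniformly bounded. Because $d$ is centred, $\zeta(X_1)$ has conditional mean $O(t\omega)$ and conditional second moment $O(\omega)$, given $(a,s)$. Since $\ell=t\sum\zeta(X_i)$ and $nt^2\asymp1$, it follows that
$$E\ell^2=O(\omega),\qquad E\ell^4=O(\omega^2+\omega/n). \tag{5.4}$$

*The score.* Let $Z=n^{-1}\partial_a\sum_i\log q_{a,s}(X_i)$. For $|a|<a_n$ this is the sample mean of $\chi/q_{a,s}$, and its conditional mean is zero. For $|a|>a_n$ it vanishes. We have
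$$\|\phi-\chi/q_{a,s}-\zeta\|^2\le C\big(\|q_a-1\|^2+t^2\big)=O(\delta).$$
Hence, given $(a,s)$ with $|a|<a_n$, the variable $\bar\phi-\langle\phi,q_{a,s}\rangle-Z-\bar\zeta$ has variance $O(\delta/n)$ and mean $O(t\omega)$. For the other values of $a$ it is bounded, and by (5.2) their contribution is negligible. Consequently,
$$\theta-\bar\phi\approx Bs-Z-B\ell. \tag{5.5}$$

*Integration by parts.* The joint density
$$\Pi=\pi(a)\,\frac{1+s\nu(a)}2\prod_iq_{a,s}(X_i)$$
is absolutely continuous in $a$ and vanishes as $|a|\to\infty$. Thus $W=n^{-1}\partial_a\log\Pi$ satisfies $E[W\mid X]=0$. By (5.2),
$$W=Z-B\nu+\frac{\nu'(s-\nu)}{n(1-\nu^2)}.$$
Adding this to (5.5), we obtain
$$\theta-\bar\phi+W\approx B(s-\nu-\ell)+\frac{\nu'(s-\nu)}{n(1-\nu^2)}. \tag{5.6}$$

By Bayes' formula, $M=E[s\mid a,X]=\tanh(\operatorname{artanh}\nu+\ell)$. Taylor's formula gives
$$|M-\nu|\le|\ell|,\qquad |M-\nu-(1-\nu^2)\ell|\le\ell^2.$$
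By these bounds and (5.2), the conditional expectation of the right-hand side of (5.6), given $(a,X)$, is at most $CB(\mu^2|\ell|+\ell^2)$ in absolute value. By (5.4) its second moment is $O(e/n)$. Conditioning further on $X$ alone proves (5.3). ∎

It remains to verify (R) for the nonlinear examples.

LEMMA 5.1. *Let $\beta\ge5/2$ and $\eta=1/4$, and let $f_0$ be $C^1$. Then* (R) *holds for the following functionals.*

(i) *The root near $\theta_0$ of $\int\psi_0(x-\theta)\,dF(x)=0$, where $\psi_0\in\mathcal K_0$, $\theta_0$ is a root for $F_0$, and $D_0=\int f_0(x+\theta_0)\,d\psi_0(x)\ne0$. Here $\psi=\psi_0(\cdot-\theta_0)/D_0$.*

(ii) *Finite linear combinations of quantiles of orders in $(0,1)$, and trimmed and Winsorized means with positive trimming proportions, with their usual influence functions.*

Proof. Let $F\in\mathcal F_n$ have density $f=(1+v)f_0$. Convolving $v$ with a compactly supported kernel of order $m$ shows that, on any fixed compact set,
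$$|v|\le C(h^{-1}\|v\|_1+h^\beta)\quad\text{for }0<h\le1.$$
Hence $|v|\le C\delta_n^{\beta/(\beta+1)}$ there.

In (i) let $\Lambda(\theta)=\int\psi_0(x-\theta)\,dF(x)$. Then $\Lambda(\theta_0)=O(\delta_n)$. The measure $d\psi_0$ has compact support, so for $\theta$ near $\theta_0$,
$$\Lambda'(\theta)=-\int f(x+\theta)\,d\psi_0(x)=-D_0+O\big(\delta_n^{\beta/(\beta+1)}+|\theta-\theta_0|\big).$$
There is therefore a unique root in a fixed neighbourhood of $\theta_0$, and it equals
$$\theta_0+\Lambda(\theta_0)/D_0+O(\delta_n^{p}),\qquad p=\frac{2\beta+1}{\beta+1}<2.$$
Since $\sqrt n\,\delta_n^p=g^{\beta-p/4}=o(g^2)$, condition (R) follows.

Quantiles are a special case of (i), and the remainder is uniform over orders in a compact subset of $(0,1)$. Summing or integrating over the order gives (ii). ∎
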